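# Non-Negative Coverage Minus Redundancy: A 0.477-Approximation under a Matroid and Constantly Many Knapsacks, Optimal for Inexact Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Are the non-monotone utilities used in data summarization as hard to maximize as arbitrary submodular functions? Most of them reward coverage and subtract pairwise redundancy or linear costs. We give a randomized polynomial-time algorithm, SEESAW, for every non-negative utility of this form under a matroid and a fixed number of knapsacks. In expectation it obtains an $\alpha-\epsilon$ fraction of the optimum, where

$$\alpha=2(e^{-1/2}-e^{-1})=0.4773\ldots$$

This fraction is unattainable for general submodular functions with polynomially many queries. SEESAW sees only marginal gains, and it tolerates a small additive error in them. Once any positive error level is allowed, $\alpha$ is optimal: beating it takes exponentially many queries, even under a cardinality constraint. The algorithmic guarantee also holds for multi-product revenue maximization with arbitrary monotone submodular buyer valuations, given an exact oracle for each valuation.

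## 1. Introduction

A summary should represent the data without repeating itself. The usual way to express this is to reward coverage and to penalize similar pairs:

$$f(S)=w_0+\sum_{T\subseteq E}w_T\,\mathbf 1[S\cap T\ne\emptyset]-\sum_{i,j\in S}s_{ij}-\sum_{j\in S}\ell_j,\qquad w_T,\ s_{ij}\ge0. \tag{1}$$

Such a function is submodular, and the penalties can make it non-monotone. Mirzasoleiman, Badanidiyuru and Karbasi [2016] personalize summaries by maximizing such utilities under category limits and budgets. Their algorithm, FANTOM, uses only non-negativity and submodularity. So do the algorithms with the best known guarantees for a matroid and knapsacks.

That approach is now close to its limit. Oveis Gharan and Vondrák [2011] showed that polynomially many value queries cannot beat $\alpha$ under a matroid. Feldman and Kuhnle [2026] strengthened the bound, so even $\alpha$ is out of reach in general. This leaves open what can be achieved for the utilities that motivated the problem. We prove the following.

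- **Summarization.** For every non-negative $f$ of the form (1), SEESAW achieves $\alpha-\epsilon$ under a matroid and a fixed number of knapsacks. It is not given the representation (1), which may have exponentially many terms.
- **Revenue.** The same guarantee holds when monotone submodular terms are each switched off by the selection of one element, provided that the terms can be queried separately. This covers the social-network revenue model of Hartline et al. [2008] with any number of products.
- **Optimality.** Let $r$ be the largest size of a feasible set, and suppose that marginal gains are reported with error at most $\delta\cdot\mathrm{OPT}/r$. For utilities (1), SEESAW keeps its guarantee when $\delta$ is a small enough constant. For every constant $\delta>0$, achieving $\alpha+\epsilon$ takes exponentially many queries.

Two ideas drive the algorithm. The first is a random map that shrinks a fractional solution without looking at the utility. A shared coin pushes coordinates below $1/2$ one way and coordinates above $1/2$ the other way. No deterministic coordinatewise map achieves the same constant. The second idea is that the linear programming relaxation of (1) can be optimized through the oracle alone. A signed combination of expected gains, measured at several sampling rates, is an approximate supergradient of it.

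The results have three limits. The running time is polynomial for fixed $\epsilon$ and a fixed number of knapsacks, but far above that of FANTOM. General $p$-systems are not covered. The lower bound does not apply to exact oracles or to explicitly listed instances of (1).

## 2. Related Work

We state guarantees as fractions of the optimum. Table 1 compares them. In the convention of Mirzasoleiman et al. [2016], our ratio is $1/\alpha+\epsilon$, and $1/\alpha<2.096$.

| Utilities | Source | Fraction, up to $\epsilon$ |
|---|---|---|
| all non-negative submodular | FANTOM [Mirzasoleiman et al., 2016] | $1/(4l+6)$ |
| all non-negative submodular | Feldman et al. [2011], Chekuri et al. [2014] | $1/e$ |
| all non-negative submodular | Buchbinder and Feldman [2024] | $0.401$ |
| all non-negative submodular | Aggarwal and Du [2026] | $2\sqrt3-3\approx0.464$ |
| all non-negative submodular | hardness [Feldman and Kuhnle, 2026] | below $\alpha$ |
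| non-negative of the form (1), or gated with component oracles | Theorem 5.3 | $\alpha\approx0.477$ |
| non-negative of the form (1), inexact oracle | hardness, Theorem 6.1 | $\alpha$ |

*Table 1. Guarantees under a matroid and $l=O(1)$ knapsacks. Results for the continuous relaxation are combined with standard rounding.*

**General non-monotone objectives:** Feldman et al. [2020] improved the guarantee and running time of FANTOM for $p$-systems. A recent preprint [arXiv:2612.50790] determines the optimal threshold for general objectives over down-closed convex sets. By the hardness result above, that threshold is below $\alpha$.

**Structured objectives:** Linear programming gives $1/2$ for cuts and directed cuts with prescribed part sizes [Ageev and Sviridenko, 2004; Ageev et al., 2001]. We use the same kind of relaxation. Sviridenko et al. [2017] treat a monotone function plus a linear one, but lose a fraction of the monotone part. This gives no multiplicative guarantee when the two parts nearly cancel.

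The closest work on rounding is by Aggarwal and Du [2026] and Du [2026]. They apply one downward scalar map to all coordinates, attain $2\sqrt3-3$, and show that cubic polynomials prevent a single map from doing better.

**Techniques we build on:** Random mixtures of rounding functions are familiar from Max-DiCut [Brakensiek et al., 2023]. Dughmi et al. [2011] exploit the concavity of coverage under the sampling probabilities $1-e^{-x_j}$. Our Lemma C.1 refines the Poisson-clock argument of Calinescu et al. [2007]. Passing from linear upper bounds to an algorithm by online gradient ascent [Zinkevich, 2003] follows Pedramfar and Aggarwal [2024]. The treatment of knapsacks is standard [Kulik et al., 2013; Chekuri et al., 2014].

Our lower bound is an adaptation of known ones. It uses the gadget of Oveis Gharan and Vondrák [2011], the smoothing of Vondrák [2013], and the observation of Qi [2022] that the same constant applies to a cardinality constraint.

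## 3. Problem Statement

Let $E$ be a ground set of $n$ elements, and write $f(j\mid S)=f(S\cup\{j\})-f(S)$. A set is *feasible* if it is independent in a given matroid and satisfies $c_i(S)\le1$ for $i=1,\dots,l$, where the costs are non-negative and additive. Let $\mathrm{OPT}$ and $r\ge1$ be the largest value and the largest size of a feasible set.

The multilinear extension $F(x)$ is the expected value of a set that contains each $j$ independently with probability $x_j$. We write $x(T)=\sum_{j\in T}x_j$.

A **coverage-redundancy utility** is a function of the form (1) that is non-negative on all subsets of $E$. The numbers $\ell_j$ may have either sign. A **$\delta$-accurate oracle** returns $f(j\mid S)$ for any $j$ and $S$, feasible or not, with an adversarial error of at most $\delta\cdot\mathrm{OPT}/r$. An exact value oracle gives $\delta=0$.

A **gated utility** is a function

$$f(S)=\sum_{h\in E\cup\{\bot\}}\mathbf 1[h\notin S]\;m_h(S\setminus\{h\}), \tag{2}$$

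where each $m_h$ is non-negative, monotone and submodular. We call $h$ the *gate* of its term. The dummy gate $\bot$ is never selected, and we put $x_\bot=0$. **Component oracles** evaluate each $m_h$ exactly. Gated utilities are non-negative and submodular, and they include the first class.

**Proposition 3.1.** *Every coverage-redundancy utility is a non-negative combination of functions*

$$\mathbf 1[h\notin S]\,\mathbf 1[S\cap T\ne\emptyset]\quad(h\notin T)\qquad\text{and}\qquad\mathbf 1[h\notin S],$$

*where $h\in E\cup\{\bot\}$.*

We call these functions *atoms* of the first and second kind. They are used only in the analysis. All proofs are in the Appendix. As usual, we ignore the finite precision of real arithmetic and of convex programming.

## 4. Personalized Data Summarization

The utilities in all three applications of Mirzasoleiman et al. [2016] belong to these classes. We assume throughout that similarities and edge weights are non-negative.

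**Personalized recommendation:** For $0\le\lambda\le1$, the utility

$$\sum_{i\in E}\sum_{j\in S}s_{ij}-\lambda\sum_{i,j\in S}s_{ij}$$

is non-negative and of the form (1). So is its variant that weights each pair by its number of common genres. A fixed number of possibly overlapping genre limits can be written as knapsacks.

**Personalized image summarization:** Here the utility is

$$\sum_{i\in E}\max_{j\in S}d_{ij}-\frac1n\sum_{i,j\in S}d_{ij}.$$

It has the form (1), because $\max_{j\in S}d_{ij}=\int_0^\infty\mathbf 1[S\cap\{j:d_{ij}>t\}\ne\emptyset]\,dt$. The constraints are a partition matroid and one knapsack. FANTOM guarantees about $1/10$ of the optimum here, and SEESAW guarantees $0.477$.

**Revenue maximization with multiple products:** Elements are pairs $(i,q)$, meaning that user $i$ receives product $q$ for free. If $S^q$ is the set of recipients of $q$, the revenue is

$$\sum_q\sum_{i\notin S^q}v_i^q(S^q).$$

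This is gated whenever the valuations $v_i^q$ are non-negative, monotone and submodular, as they are in the concave graph model. A limit on the offers per user is a partition matroid.

For the common choice $v_i^q(S)\propto\sqrt{\sum_{j\in S}w_{ij}}$, the revenue is even of the form (1). Indeed, $\sqrt t$ is a positive mixture of the functions $1-e^{-\lambda t}$. The quantity $1-e^{-\lambda\sum_{j\in S}w_{ij}}$ is the probability that $S$ meets a suitable random set. Finally,

$$\mathbf 1[h\notin S]\,\mathbf 1[S\cap T\ne\emptyset]=\mathbf 1[S\cap(T\cup\{h\})\ne\emptyset]-\mathbf 1[h\in S]. \tag{3}$$

## 5. Our Algorithm: SEESAW

We first show how to shrink a fractional point, then how to find a point worth shrinking, and finally how to round.

### 5.1. Shrinking with a Shared Coin

Consider an atom whose gate has value $s$ and whose set $T$ has total value $1-s$. A correlated random set with these marginals can earn $1-s$ from it. Independent sampling with probabilities $1-e^{-x_j}$ earns $e^{-s}-e^{-1}$. This is at least $\alpha(1-s)$ for $s\le1/2$, but not for $1/2<s<1$.

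Large coordinates must therefore be shrunk further. That hurts atoms in which a large coordinate lies in $T$ and the gate is a little below $1/2$. We recover the loss by making those two coordinates negatively correlated.

Put

$$\rho=1-e^{-1/2},\qquad\alpha=2\rho(1-\rho),\qquad\beta=2(1-\alpha-\rho).$$

**Algorithm 1** SHRINK

**input** $x\in[0,1]^E$.

1. Draw $\xi\in\{-1,1\}$ and $\Theta\in[0,1]$ uniformly and independently.
2. For $u\in[0,1]$, let $d=|u-\tfrac12|$, let $\xi_u=\xi\cdot\mathbf 1[\Theta<12d]$, and define
$$\varphi(u)=\begin{cases}1-e^{-u}\,(1+\xi_u u/4)^{2u}&\text{if }u\le1/2,\\ \rho+\beta d+\xi_u\,(0.1+0.6d)&\text{if }u>1/2.\end{cases}$$
3. Return $\varphi(x)=(\varphi(x_j))_{j\in E}$.

**Theorem 5.1.** *We always have $0\le\varphi(x)\le x$. For every gated utility $f$ and every random set $O$ with marginals $x$,*

$$\mathbb E\,F(\varphi(x))\ge\alpha\,\mathbb E f(O).$$

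### 5.2. Ascent Directions from the Oracle

Theorem 5.1 does not say how to find a good $x$. The next result gives, at any $x$, a direction that points toward every solution that is much better than the shrunken point.

**Theorem 5.2.** *Let $P\subseteq[0,1]^E$ be a down-closed polytope containing the unit vectors, let $M=\max_PF$, and fix $0<\eta\le1/2$. Suppose that $f$ is either*

*(i) a coverage-redundancy utility with an exact oracle, or*

*(ii) a gated utility with component oracles.*

*Given $x\in P$, one can draw in polynomial time a vector $\hat g$ with $\|\hat g\|_2\le C_\eta n^3M$ such that, whenever $\mathbf 1_O\in P$,*

$$\alpha f(O)\le\mathbb E\,F\big(\varphi((1-\eta)x)\big)+\langle\mathbb E\hat g,\mathbf 1_O-x\rangle+32\eta M.$$

*Here $C_\eta$ depends only on $\eta$. In case (i), each coordinate of $\hat g$ is a linear combination of marginal gains whose coefficients have total absolute value at most $C_\eta$.*

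In case (i), the expected gain at sampling rate $k$ weights each term of (1) by $e^{-kx(T)}$. A polynomial in $e^{-x(T)}$ can imitate the step $\mathbf 1[x(T)<1]$, which is the derivative of the relaxation $\min\{1,x(T)\}$.

**Algorithm 2** ASCENT

**input** $f$, a polytope $P$, and $\eta$.

1. Let $x_1=0$ and $J=\lceil(3C_\eta n^4/\eta)^2\rceil$.
2. **for** $t=1,\dots,J$: draw $\hat g_t$ at $x_t$ as in Theorem 5.2, and let $x_{t+1}$ be the Euclidean projection of $x_t+\gamma_t\hat g_t$ onto $P$. The step size is $\gamma_t=\big(n/\sum_{i\le t}\|\hat g_i\|_2^2\big)^{1/2}$. Do not move while this sum is zero.
3. Return SHRINK$((1-\eta)x_t)$ for a uniformly random $t\le J$.

### 5.3. SEESAW

It remains to guess a few valuable elements and round. The parameters $K,\nu,\zeta,\eta$ depend only on $\epsilon$ and $l$, and are set in Appendix E.

**Algorithm 3** SEESAW

**input** oracles for $f$ and the matroid, and the costs $c_1,\dots,c_l$.

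1. **for** each feasible $G$ with $|G|\le K$:
   - Let $B_i=1-c_i(G)$. Let $E_G$ consist of all $j\notin G$ such that $G\cup\{j\}$ is independent and $c_i(j)\le\nu B_i$ for every $i$.
   - Let $P_G\subseteq[0,1]^{E_G}$ be the polytope of the matroid contracted by $G$, intersected with the knapsacks of capacities $B_i$.
   - Let $y=\text{ASCENT}(f(G\cup\cdot),P_G,\eta)$.
   - Round $(1-\zeta)y$ to a set $R$ by randomized pipage rounding.
   - Record $G\cup R$ if it is feasible, and $G$ otherwise.
2. Return the recorded set of largest value, as estimated by summing marginal gains.

**Theorem 5.3.** *For all fixed $\epsilon>0$ and $l$, there is $\delta>0$ such that, under a matroid and $l$ knapsacks, SEESAW returns in polynomial time a feasible set $S$ with*

$$\mathbb Ef(S)\ge(\alpha-\epsilon)\,\mathrm{OPT}.$$

*This holds for every coverage-redundancy utility given by a $\delta$-accurate oracle, and for every gated utility given by component oracles.*

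**Bad example for deterministic maps.** The shared coin is necessary. Suppose that a fixed map with $\varphi(u)\le u$ satisfied Theorem 5.1, and apply the theorem to single atoms. Below, "dust" means many coordinates that tend to zero and have the stated total.

1. A gate $0.5$ with the single coordinate $0.5$ in $T$ forces $\varphi(0.5)\ge\rho$.
2. A gate $0.5$ with a coordinate $0.4$ and dust $0.1$ then forces $1-\varphi(0.4)\le e^{-0.4}$.
3. A gate $0.6$ with dust $0.4$ forces $\varphi(0.6)\le1-0.4\alpha/(1-e^{-0.4})<0.421$.

Now a gate $0.4$ with the single coordinate $0.6$ earns less than $0.283$, whereas $0.6\alpha>0.286$.

## 6. A Matching Lower Bound for Inexact Oracles

**Theorem 6.1.** *For all $\epsilon,\delta>0$ there is $c>0$ such that the following holds for infinitely many $n$. No randomized algorithm making at most $e^{cn}$ queries to a $\delta$-accurate oracle achieves expected value $(\alpha+\epsilon)\mathrm{OPT}$ for all coverage-redundancy utilities on $n$ elements. This holds in each of two settings:*

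*(a) a single cardinality constraint;*

*(b) a sum of utilities over a number of products depending only on $\epsilon$, where the only constraint is one product per user.*

*It holds even if the oracle reports the exact gains of some non-negative submodular function.*

Theorems 5.3 and 6.1 show that the best fraction achievable for coverage-redundancy utilities tends to exactly $\alpha$ as $\delta$ decreases to zero.

**Bad example outside our classes.** Some structural assumption is needed in Theorem 5.3. The following example uses the cubic terms of Du [2026], and we claim no novelty for it. Take

$$a(1-b)+b(1-a)+\frac{1-ab}{k}\sum_{i=1}^ky_i+\frac56\sum_{i=1}^k(1-y_i)z_i,\qquad\text{subject to }\sum_iz_i\le1.$$

The optimum is at least $17/6-1/k$. Consider a symmetric point, where $a=b=q$, all $y_i$ are equal, and all $z_i$ are equal. Its value is at most

$$\max\{1+2q-3q^2,\ \tfrac12+\tfrac56\}=\tfrac43.$$

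The symmetry-gap theorem of Vondrák [2013] therefore rules out any constant fraction above $8/17<\alpha$ for general submodular functions under a matroid.

## 7. Conclusion

Utilities that subtract redundancy from coverage are strictly easier to approximate than general submodular functions. Under a matroid and a fixed number of knapsacks, their structure can be exploited without seeing it, and the resulting constant is optimal for slightly inexact oracles. Two questions remain. Can $\alpha$ be reached with nearly linearly many queries? Can semidefinite programming exceed it when the utility is listed explicitly?

## Appendix

### A. Proof of Proposition 3.1

For $i\ne j$,

$$-\mathbf 1[i,j\in S]=\mathbf 1[S\cap\{i,j\}\ne\emptyset]-\mathbf 1[i\in S]-\mathbf 1[j\in S].$$

A positive linear term is a coverage term with $|T|=1$. So we may assume that all $s_{ij}=0$ and all $\ell_j\ge0$.

Non-negativity says that $\ell(S)\le w_0+\sum_{T:\,T\cap S\ne\emptyset}w_T$ for every $S$. This is Hall's condition for paying each $\ell_j$ out of $w_0$ and the weights $w_T$ with $T\ni j$. Fix such a payment.

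A unit of $w_T$ paid to $j$ forms the atom $\mathbf 1[j\notin S]\,\mathbf 1[S\cap(T\setminus\{j\})\ne\emptyset]$, by (3). A unit of $w_0$ paid to $j$ forms $\mathbf 1[j\notin S]$. The unspent weights form atoms with gate $\bot$. ∎

### B. A Two-Variable Inequality

We first check that $0\le\varphi(u)\le u$. For $u>1/2$ we have

$$0\le\rho-0.1-(0.6-\beta)d\le\varphi(u)\le\rho+0.1+(\beta+0.6)d\le\tfrac12+d.$$

For $u\le1/2$ put $Z_u=1+\xi_uu/4$. Then $1-\varphi(u)=(Z_u^2/e)^u\le1$. Moreover,

$$-\ln(1-\varphi(u))\le u+\sum_{i\ge1}\frac{2u^{i+1}}{i4^i}\le u+\sum_{i\ge1}\frac{u^{i+1}}{i+1}=-\ln(1-u).$$

For $\kappa\in[0,1]$ define

$$\omega(u,\kappa)=1-(1-\varphi(u))^{\max\{1,\kappa/u\}}\quad(u>0),\qquad\omega(0,\kappa)=1-e^{-\kappa}.$$

**Lemma B.1.** *For all $s,u\in[0,1]$ and $\kappa=1-s$,*

$$I:=\mathbb E\big[(1-\varphi(s))\,\omega(u,\kappa)\big]\ge\alpha\kappa.$$

*Proof.* We use the values $\rho=0.393469\ldots$, $\alpha=0.477302\ldots$ and $\beta=0.258456\ldots$. Put

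$$d=|s-\tfrac12|,\qquad d'=|u-\tfrac12|,\qquad\pi(d)=\min\{1,12d\},\qquad\sigma(d)=0.1+0.6d.$$

Then $\xi_s\ne0$ with probability $\pi(d)$, and $\xi_s\xi_u\ne0$ with probability $\pi(\min\{d,d'\})$. Since $Z_u^2/e\le1$,

$$\omega(u,\kappa)\ge1-e^{-\kappa}Z_u^{2\kappa}\qquad\text{for }u\le1/2. \tag{4}$$

We also need a consequence of the binomial series. For $p\in[0,1]$, the coefficients $\binom pi$ with $i\ge1$ alternate in sign and do not increase in absolute value. So for $0\le t<1$, the odd part of $(1+t)^p$ is at least $pt$, and its even part is at least $1-\frac{p(1-p)t^2}{2(1-t^2)}$. Take $p=2s$ and $t=s/4\le1/8$. For $s\le1/2$ this gives

$$Z_s^{2s}=A_0+\xi A_1,\qquad A_0\ge1-\frac d{63},\qquad A_1\ge\frac{s^2}2\,\mathbf 1[\xi_s\ne0], \tag{5}$$

where $A_0$ and $A_1$ depend only on $\Theta$.

**Case 1: $s>1/2$ and $u\le1/2$.** Fix $\Theta$. Both $1-\varphi(s)$ and the right side of (4) are non-increasing in $\xi$, so they are non-negatively correlated. Since $2\kappa\le1$, Jensen's inequality gives $\mathbb E_\xi Z_u^{2\kappa}\le1$. Hence

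$$I\ge(1-\rho-\beta d)(1-e^{-\kappa}).$$

The first factor is affine in $\kappa$. It agrees with the convex function $\alpha\kappa/(1-e^{-\kappa})$ at $\kappa=1/2$ and in the limit $\kappa\to0$. It therefore dominates that function in between.

**Case 2: $s\le1/2$ and $u\le1/2$.** By (4),

$$I\ge e^{-s}\,\mathbb EZ_s^{2s}-e^{-1}\,\mathbb E[Z_s^{2s}Z_u^{2\kappa}].$$

Fix $\Theta$. If $\xi_s\ne0$, the weighted AM–GM inequality bounds the last product by $(sZ_s+\kappa Z_u)^2$, whose mean is at most $1+1/64$. If $\xi_s=0$, the product is $Z_u^{1+2d}\le(1-2d)Z_u+2dZ_u^2$, whose mean is at most $1+2d/64$.

The first event has probability at most $12d$, so the overall mean is at most $1+14d/64$. Using (5) and $e^{-s}\ge e^{-1/2}(1+d)$, we obtain

$$I\ge\frac\alpha2+d\Big(e^{-1/2}-\frac1{63}-\frac{14}{64e}\Big)\ge\frac\alpha2+\frac d2\ge\alpha\kappa.$$

**Case 3: $s>1/2$ and $u>1/2$.** Here $\omega=\varphi(u)$ and $\kappa=\frac12-d$, so

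$$I-\alpha\kappa=(\alpha-\beta\rho)d+\beta(1-\rho)d'-\beta^2dd'-\pi(\min\{d,d'\})\,\sigma(d)\sigma(d').$$

The last product is at most $0.12(d+d')+0.36dd'$. Therefore

$$I-\alpha\kappa\ge0.255d+0.036d'-0.427dd'\ge0,$$

because $d'\le1/2$.

**Case 4: $s\le1/2$ and $u>1/2$.** Now $\kappa=\frac12+d$. After multiplication by $e^s$, the claim becomes

$$\mathbb E[Z_s^{2s}\omega]\ge B(d):=\rho(1+2d)e^{-d}.$$

On $[0,\frac12]$ the function $B$ is increasing and concave, and $B(\frac12)=\alpha$.

Let $\bar\varphi=\rho+\beta d'$. Put $\mu=(d-d')/u$ if $d>d'$ and $\bar\varphi\le1/2$, and put $\mu=0$ otherwise. Then $0\le\mu\le1$, and the exponent in $\omega$ is at least $1+\mu$. Bernoulli's inequality gives

$$\omega\ge\tilde\omega:=\varphi(u)+\mu\,\varphi(u)(1-\varphi(u)).$$

For fixed $\Theta$, the even part of $\tilde\omega$ in $\xi$ is non-negative. The coefficient of its odd part is

$$\sigma(d')\big(1+\mu(1-2\bar\varphi)\big)\mathbf 1[\xi_u\ne0]\ \ge\ \sigma(d')\,\mathbf 1[\xi_u\ne0].$$

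Together with (5), this gives $\mathbb E[Z_s^{2s}\omega]\ge(1-d/63)X$, where

$$X=\mathbb E\tilde\omega+\tfrac12\,\pi(\min\{d,d'\})\,(\tfrac12-d)^2\,\sigma(d').$$

Since $B\le\alpha$, we have $(1-d/63)(B+d/128)\ge B$. So it suffices to prove

$$X\ge B(d)+d/128. \tag{6}$$

*(a) Suppose $d'\ge d$.* Then $X$ increases with $d'$, so we may take $d'=d$. As $\beta-1/128\ge1/4$,

$$X-d/128\ge\rho+0.25d+\pi(d)\,(0.0125+0.025d-0.25d^2+0.3d^3).$$

For $d\le1/12$, the right side is at least $\rho+0.4d\ge\rho(1+d)\ge B(d)$.

For $d\ge1/12$ we have $\pi(d)=1$. The fourth derivative of $B$ is negative, so Taylor's theorem gives

$$B(d)\le\rho+0.3935d-0.59d^2+0.328d^3.$$

With $d^3\le d^2/2$, we get

$$X-d/128-B(d)\ge0.0125-0.1185d+0.326d^2.$$

This quadratic has negative discriminant, so it is positive.

*(b) Suppose $d'<d$ and $\bar\varphi>1/2$.* Then $X\ge1/2\ge\alpha+1/256$, which gives (6).

*(c) Suppose $d'<d$ and $\bar\varphi\le1/2$.* Fix $d'$, and abbreviate $\pi=\pi(d')$ and $\sigma=\sigma(d')$. Then

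$$X=\bar\varphi+\frac{d-d'}u\big(\bar\varphi(1-\bar\varphi)-\pi\sigma^2\big)+\tfrac12\pi\sigma(\tfrac12-d)^2.$$

Thus $X-B(d)-d/128$ is convex in $d$. By (a), it is non-negative at $d=d'$. It remains to show that its derivative there is non-negative.

Write $t=d'$, so that $u=\frac12+t$. Since $\pi\le1$, that derivative multiplied by $u$ is at least

$$\bar\varphi(1-\bar\varphi)-\sigma^2-(\tfrac14-t^2)(\sigma+2\rho e^{-t})-\frac u{128}. \tag{7}$$

Using $e^{-t}\le1-t+t^2/2$ and $t^3\le t^2/2$, we have

$$\begin{aligned}
\bar\varphi(1-\bar\varphi)-\sigma^2&\ge0.2286-0.065t-0.427t^2,\\
(\tfrac14-t^2)(\sigma+2\rho e^{-t})&\le(\tfrac14-t^2)(0.887-0.186t+0.394t^2)\\
&\le0.22175-0.0465t-0.6955t^2,\\
u/128&\le0.00391+0.0079t.
\end{aligned}$$

Hence (7) is at least $0.0029-0.0264t+0.2685t^2$. This quadratic also has negative discriminant. ∎

### C. Proof of Theorem 5.1

The next lemma reduces any monotone submodular term to Lemma B.1.

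**Lemma C.1.** *Fix $x$ and a gate $h$ with $x_h<1$. Let $f_h$ be the term of (2) with gate $h$, and let $F_h$ be its multilinear extension. There are $b_0,b_j\ge0$ such that the concave function*

$$\Lambda_h(v)=b_0(1-v_h)+\sum_{j\ne h}b_j\min\{1-v_h,v_j\}$$

*satisfies $\Lambda_h(x)=\mathbb EF_h(\varphi(x))$, and $\Lambda_h(\mathbf 1_O)\ge\alpha f_h(O)$ for all $O\subseteq E$.*

*Proof.* Write $m=m_h$, $\kappa=1-x_h$ and $y=\varphi(x)$. For $j\ne h$ put

$$z_j=\min\{1,x_j/\kappa\},\qquad k_j=-\ln(1-y_j)/z_j,$$

with $k_j=\kappa$ when $x_j=0$. Then $1-e^{-k_j}=\omega(x_j,\kappa)$.

Condition on $(\xi,\Theta)$. For $t\ge0$, let $R_t$ contain each $j\ne h$ independently with probability $1-\exp(-z_j\max\{k_j-t,0\})$. Put

$$U(t)=\mathbb E\,m(R_t),\qquad q_j(t)=\mathbb E\,m(j\mid R_t).$$

Apart from finitely many $t$, we have $-U'(t)=\sum_{j:\,k_j>t}z_jq_j(t)$. Integrating the derivative of $e^{-t}U(t)$ gives

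$$U(0)=\int_0^\infty e^{-t}U(t)\,dt+\sum_jz_j\int_0^{k_j}e^{-t}q_j(t)\,dt. \tag{8}$$

Taking expectations over $(\xi,\Theta)$, define

$$b_0=\mathbb E\Big[\frac{1-y_h}\kappa\int_0^\infty e^{-t}U(t)\,dt\Big],\qquad b_j=\mathbb E\Big[\frac{1-y_h}\kappa\int_0^{k_j}e^{-t}q_j(t)\,dt\Big]. \tag{9}$$

We have $F_h(y)=(1-y_h)U(0)$ and $\min\{\kappa,x_j\}=\kappa z_j$. So (8) gives the first claim.

The second claim is trivial if $h\in O$. Otherwise, order $O$, and let $w_j\ge0$ be the gain of $j$ under $m$ over its predecessors in $O$. Let $O_t=\{j\in O:k_j>t\}$. By submodularity and monotonicity,

$$U(t)+\sum_{j\in O_t}q_j(t)\ge m(O_t)\ge m(\emptyset)+\sum_{j\in O_t}w_j.$$

Integrate this as in (9) to get

$$\Lambda_h(\mathbf 1_O)\ge m(\emptyset)\,\frac{\mathbb E[1-y_h]}\kappa+\sum_{j\in O}w_j\,\frac{\mathbb E[(1-y_h)\,\omega(x_j,\kappa)]}\kappa.$$

The first fraction is at least $1$, because $y_h\le x_h$. The others are at least $\alpha$, by Lemma B.1. Hence $\Lambda_h(\mathbf 1_O)\ge\alpha\,m(O)$. ∎

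*Proof of Theorem 5.1.* The bounds $0\le\varphi(x)\le x$ were checked in Appendix B. If $x_h<1$, Jensen's inequality gives

$$\mathbb EF_h(\varphi(x))=\Lambda_h(x)\ge\mathbb E\Lambda_h(\mathbf 1_O)\ge\alpha\,\mathbb Ef_h(O).$$

If $x_h=1$, then $\mathbb Ef_h(O)=0$. Summing over $h$ completes the proof. ∎

### D. Proof of Theorem 5.2

Put $x'=(1-\eta)x$. A non-negative submodular function is subadditive, and $P$ contains the origin and the unit vectors. Hence $0\le f\le nM$.

**Case (ii).** Let $\Lambda=\sum_h\Lambda_h$ be given by Lemma C.1 at $x'$. Replace each minimum by an argument that attains it at $x'$. This yields an affine function that dominates $\Lambda$ and agrees with it at $x'$. Its gradient $g$ satisfies

$$\alpha f(O)\le\Lambda(x')+\langle g,\mathbf 1_O-x'\rangle.$$

Since $\Lambda(0)\ge0$, we also have $\langle g,x'\rangle\le\Lambda(x')=\mathbb EF(\varphi(x'))\le M$. So $\langle g,x-x'\rangle\le2\eta M$, and the required inequality follows.

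The vector $g$ is a known linear function of the numbers (9). To estimate them without bias, draw $(\xi,\Theta)$, an exponential variable $t$ of mean one, and $R_t$. Then use

$$\frac{1-y_h}\kappa\,m_h(R_t)\qquad\text{and}\qquad\frac{1-y_h}\kappa\,\mathbf 1[t<k_j]\,m_h(j\mid R_t).$$

We have $\kappa\ge\eta$ and $m_h\le f(E\setminus\{h\})\le nM$. There are at most $(n+1)^2$ estimates, so $\|\hat g\|_2\le4n^3M/\eta$.

**Case (i).** We proceed in four steps.

*Step 1: a smooth step function.* For $V\ge0$ let

$$\theta(V)=\Pr\big[\mathrm{Bin}(D,e^{-V})\ge De^{-1-\eta^2/2}\big]=\sum_{k=1}^Da_ke^{-kV}.$$

This is a polynomial in $e^{-V}$ without constant term. It is non-increasing in $V$, and $\theta(0)=1$. If $D=D(\eta)$ is large enough, then

$$|\theta'(V)|\le\eta\quad(0\le V\le1),\qquad(V-1)\theta(V)\le\eta^2\quad(V\ge1). \tag{10}$$

For the first bound, $|\theta'(V)|$ is at most $D$ times the probability that $\mathrm{Bin}(D-1,e^{-V})$ equals $\lceil De^{-1-\eta^2/2}\rceil-1$. That probability is exponentially small in $D$, uniformly for $V\le1$. The second bound is trivial for $V\le1+\eta^2$. Beyond that point, Chebyshev's inequality gives $\theta(V)=O_\eta(e^{-V}/D)$.

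Write $\bar\theta=1-\theta$. By (10), $\bar\theta\le\eta$ on $[0,1]$.

*Step 2: the estimator.* Let $R_k$ contain each $i$ independently with probability $1-e^{-kx'_i}$. Set

$$\hat g_j=\alpha\sum_{k=1}^Da_k\,f(j\mid R_k),\qquad g=\mathbb E\hat g/\alpha.$$

The norm and coefficient bounds in the theorem are immediate.

The vector $g$ depends linearly on $f$. The function $\mathbf 1[S\cap T\ne\emptyset]$ has gain $\mathbf 1[j\in T]\,\mathbf 1[R_k\cap T=\emptyset]$. It therefore contributes $\mathbf 1[j\in T]\,\theta(x'(T))$ to $g_j$.

*Step 3: the relaxation.* Decompose $f$ by Proposition 3.1. For each atom put $s=x'_h$ and, for the first kind, $u=x'(T)$. Define two weighted sums over the atoms.

- In $L$, an atom of the first kind counts $\min\{1-s,u\}$, and one of the second kind counts $1-s$.
- In $W$, they count $\min\{1,u\}$ and $1$, respectively.

An atom's contribution to $L$ is its expected value under some random set with marginals $x'$. To construct that set, place arcs of lengths $x'_h$ and $x'_j$, $j\in T$, consecutively on a circle of length one. Select the arcs that cover a uniform point. Applying Theorem 5.1 to each atom gives

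$$\mathbb EF(\varphi(x'))\ge\alpha L. \tag{11}$$

At the point $x'/2$, an atom of the first kind has multilinear value at least $\frac12(1-e^{-u/2})\ge\frac\rho2\min\{1,u\}$. One of the second kind has value at least $\frac12$. Hence $W\le6M$.

*Step 4: $g$ is an approximate supergradient.* We claim that

$$L+\langle g,\mathbf 1_O-x'\rangle\ge(1-2\eta)f(O)-\eta W. \tag{12}$$

Fix an atom of the first kind. Let $V=s+u$, $o=\mathbf 1[h\in O]$ and $N=|O\cap T|$. By (3), its contribution to the left side of (12) is

$$\Xi(o,N)=\min\{1,V\}-s+\theta(V)(o+N-V)-\theta(s)(o-s).$$

This is non-decreasing in $N$, so only three values need to be checked.

If $V\le1$, then

$$\begin{aligned}
\Xi(0,0)&=V\bar\theta(V)-s\bar\theta(s)\ge0,\\
\Xi(0,1)&\ge\theta(V)\ge1-\eta,\\
\Xi(1,0)&\ge\theta(V)-\theta(s)\ge-\eta u.
\end{aligned}$$

If $V>1$, then $u>\eta$, because $s\le1-\eta$. By (10),

$$\Xi(0,0)=\bar\theta(V)-(V-1)\theta(V)-s\bar\theta(s)\ge\bar\theta(V)-\bar\theta(s)-\eta^2.$$

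Adding $\theta(V)$ gives $\Xi(0,1)\ge1-2\eta$. Adding $\theta(V)-\theta(s)$ gives $\Xi(1,0)\ge-\eta^2$. Thus both $\Xi(0,0)$ and $\Xi(1,0)$ are at least $-\eta\min\{1,u\}$.

An atom of the second kind contributes $1-s-\theta(s)(o-s)$. This is at least $1-\eta$ if $o=0$, and non-negative if $o=1$. Summing over all atoms proves (12).

Finally, an atom of the first kind contributes

$$V\theta(V)-s\theta(s)\le u\theta(V)\le2\min\{1,u\}$$

to $\langle g,x'\rangle$, and one of the second kind contributes at most zero. So $\langle g,x-x'\rangle\le4\eta W\le24\eta M$. With (12) and $f(O)\le M$, we obtain

$$f(O)\le L+\langle g,\mathbf 1_O-x\rangle+32\eta M.$$

Multiply by $\alpha$ and apply (11). ∎

### E. Proof of Theorem 5.3

We may assume $l\ge1$ and $\epsilon<1$. Put

$$\zeta=\epsilon/8,\qquad\nu=\frac{\zeta^4}{l(1+3l)^2},\qquad K=\Big\lceil\frac l{\nu\zeta}\Big\rceil.$$

Let $f_G=f(G\cup\cdot)$ on $E_G$, and let $F_G$ be its multilinear extension. The form (1) is preserved when elements are fixed or deleted. So is the form (2): terms with a gate in $G$ vanish, and terms with a deleted gate join the term of $\bot$. The polytope $P_G$ is down-closed and contains the unit vectors. A knapsack with $B_i=0$ has zero costs on $E_G$, and we ignore it.

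**A good guess.** Order an optimal set $O$ greedily, and let $G$ be its first $K$ elements, or all of $O$ if $|O|\le K$. Every $j\in O\setminus G$ has $f(j\mid G)\le\mathrm{OPT}/K$. At most $l/\nu$ of these elements lie outside $E_G$. So $O'=O\cap E_G$ satisfies

$$\mathbf 1_{O'}\in P_G\qquad\text{and}\qquad f_G(O')\ge(1-\zeta)\,\mathrm{OPT}.$$

Fix this $G$.

**Rounding.** Randomized pipage rounding turns a point $v$ of a matroid polytope into an independent set $R$ without querying the objective. The set has marginals $v$, its coordinates are pairwise non-positively correlated, and $\mathbb Ef_G(R)\ge F_G(v)$ [Chekuri et al., 2010; Vondrák, 2013].

Let $v\in P_G$ and $Y=1+2\sum_ic_i(R)/B_i$. Scan $R$, and start a new piece whenever the next element would overflow a capacity $B_i$. Every finished piece fills at least half of some knapsack, so there are at most $Y$ pieces. Each piece is feasible together with $G$. Therefore $f_G(R)\le Y\cdot\mathrm{OPT}$ and $|R|\le Yr$. Taking expectations gives

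$$M=\max_{P_G}F_G\le(1+2l)\,\mathrm{OPT},\qquad\max_{v\in P_G}\|v\|_1\le(1+2l)\,r. \tag{13}$$

Now let $v=(1-\zeta)y$. Each $c_i(R)/B_i$ has mean at most $1-\zeta$ and variance at most $\nu$. So $G\cup R$ is infeasible with probability at most $l\nu/\zeta^2$, and $\mathbb EY^2\le(1+3l)^2$. By Cauchy–Schwarz, the infeasible outcomes contribute at most $\zeta\,\mathrm{OPT}$ to $\mathbb Ef_G(R)$.

The function $F_G$ is non-negative and concave along rays from the origin, so $F_G(v)\ge(1-\zeta)F_G(y)$. The recorded set therefore has expected value at least

$$(1-\zeta)\,\mathbb EF_G(y)-\zeta\,\mathrm{OPT}.$$

**Ascent.** The diameter of $P_G$ is at most $\sqrt n$, where $n$ now denotes $|E_G|$. The standard analysis of projected gradient ascent gives, for any sequence of vectors $\hat g_t$,

$$\sum_{t\le J}\langle\hat g_t,\mathbf 1_{O'}-x_t\rangle\le\frac n{2\gamma_J}+\frac12\sum_t\gamma_t\|\hat g_t\|_2^2\le\frac32\Big(n\sum_t\|\hat g_t\|_2^2\Big)^{1/2}.$$

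Oracle errors change each coordinate of $\hat g_t$ by at most $C_\eta\delta\,\mathrm{OPT}/r$. For $\delta\le1$, our choice of $J$ makes the right side at most $J\eta(M+\mathrm{OPT})$. By (13), the errors change each inner product by at most $(2+2l)C_\eta\delta\,\mathrm{OPT}$.

Apply Theorem 5.2 conditionally on each $x_t$, and average over $t$. This gives

$$\mathbb EF_G(y)\ge\alpha f_G(O')-33\eta M-\eta\,\mathrm{OPT}-(2+2l)C_\eta\delta\,\mathrm{OPT}.$$

By (13), we can choose first $\eta$ and then $\delta\le\zeta$ so that the subtracted terms total at most $\zeta\,\mathrm{OPT}$.

**Selection.** A sum of at most $r$ gains estimates $f(S)-f(\emptyset)$ within $\delta\,\mathrm{OPT}$. So the final selection loses at most $2\zeta\,\mathrm{OPT}$. Altogether, the output has expected value at least $(\alpha-6\zeta)\,\mathrm{OPT}$.

There are polynomially many guesses and iterations. Each $P_G$ has a polynomial-time separation oracle, so the projections also take polynomial time. ∎

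### F. Proof of Theorem 6.1

**The gadget.** Let $w=\rho/(1-2\rho)>1.8$, and fix a large integer $k$. Define

$$\Phi(a,b,z)=w\big[a(1-b)+b(1-a)\big]+(1-a)\Big(1-\prod_{i=1}^k(1-z_i)\Big)+(1-b)\Big(1-\prod_{i=k+1}^{2k}(1-z_i)\Big).$$

Split a set $H$ of size $2N$ uniformly at random into halves $A$ and $B$. Split a set $Y$ of size $2k^2N$ uniformly at random into equal blocks $Y_1,\dots,Y_{2k}$.

Let $x(S)$ list the fractions of these $2k+2$ blocks that $S$ occupies, and put $f(S)=\Phi(x(S))$. By multilinearity, $f$ is an average of sums of atoms, taken over all choices of one representative per block. By (3), it is a coverage-redundancy utility. Also $f(B\cup Y_1)=w+1$.

Let $\bar x$ be obtained from $x$ by averaging $a$ with $b$ and averaging the $z_i$. Then $\bar x(S)$ does not depend on the hidden splits. If the two averages are $q$ and $z$, and $\psi(z)=1-(1-z)^k$, then

$$\Phi(\bar x)=2(1-q)\big(wq+\psi(z)\big)\le Q(z):=\frac{(w+\psi(z))^2}{2w}.$$

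If $z=(1+o(1))/(2k)$ as $k\to\infty$, then

$$\frac{Q(z)}{w+1}\longrightarrow\frac{(w+\rho)^2}{2w(w+1)}=2\rho(1-\rho)=\alpha. \tag{14}$$

**Smoothing.** Below, implicit constants depend only on $k$. Let $\Delta=\|x-\bar x\|_2$ and $\Gamma(x)=\Phi(x)-\Phi(\bar x)$. At a symmetric point, the partial derivatives of $\Phi$ are equal within each averaged group. Hence

$$|\Gamma|=O(\Delta^2),\qquad\|\nabla\Gamma\|=O(\Delta).$$

Given a small $\tau>0$, choose $\tau_0>0$ and a smooth $\chi:[0,\infty)\to[0,1]$ such that

- $\chi=1$ on $[0,\tau_0]$ and $\chi=0$ on $[\tau,\infty)$;
- $t|\chi'(t)|\le\tau$ and $t^2|\chi''(t)|\le\tau$ for all $t$.

A sufficiently slowly varying function of $\ln t$ has these properties.

The function $\Phi-\chi(\Delta)\Gamma$ is a pointwise convex combination of $\Phi(x)$ and $\Phi(\bar x)$, so it is non-negative. Its gradient is within $O(\tau)$ of $\nabla\Phi$. Its Hessian is within $O(\tau)$ of a convex combination of the Hessians of $\Phi(x)$ and $\Phi(\bar x)$, and both of those are entrywise non-positive.

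Add $C\tau\|x\|_1(2k+2-\|x\|_1)$ for a large enough constant $C$, and call the result $\hat\Phi$. All its second derivatives are non-positive. So $\hat f(S)=\hat\Phi(x(S))$ is non-negative and submodular, and its gains differ from those of $f$ by $O(\tau/N)$.

In both settings below, $r=O(N)$ and $\mathrm{OPT}\ge1$. For small $\tau$, the gains of $\hat f$ therefore form a $\delta$-accurate oracle for $f$.

**Hiding.** Call $S$ *balanced* if $\Delta\le\tau_0$ at $x(S)$. On balanced sets, $\hat f$ is a fixed function of $\bar x(S)$. By Hoeffding's inequality, any fixed set is unbalanced with probability $e^{-\Omega(\tau_0^2N)}$.

Fix the algorithm's random bits and run it against that fixed function. Its queries and output are then independent of the splits. Suppose it makes at most $e^{cn}$ queries, for a small enough $c$. By a union bound, with probability $1-o(1)$ all sets involved are balanced. The true run is then identical, and its output has

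$$f(S)\le\Phi(\bar x(S))+O(\tau).$$

The remaining outcomes contribute $o(1)\cdot\mathrm{OPT}$ to the expected value.

**(a) Cardinality.** Impose $|S|\le(k+1)N$. The set $B\cup Y_1$ is feasible, and every feasible set has $z\le(k+1)/(2k^2)$. Apply (14), choosing $k$, then $\tau$, then $N$.

**(b) Multiple products.** Take $2k$ products that share the users $Y$. Each product also has its own copy of $H$, with its own split. Product $i$ uses $\Phi$ with the blocks of $Y$ shifted cyclically, so that $Y_i$ comes first. Offers to another product's private users have no effect. Giving product $i$ to $Y_i$ and to its own copy of $B$ earns $2k(w+1)$ in total.

Apply the smoothing and hiding arguments to each product. Let $t_i$ be the fraction of $Y$ that receives product $i$, so that $\sum_it_i\le1$. The function $Q$ is increasing. It is also concave for $k\ge3$, because

$$wQ''(z)=k(1-z)^{k-2}\big[k(1-z)^k-(k-1)(w+\psi(z))\big]\le0.$$

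A balanced output therefore earns at most

$$\sum_iQ(t_i)+O(\tau)\le2k\,Q\Big(\frac1{2k}\Big)+O(\tau).$$

Again (14) completes the proof. ∎
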